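# The Capacity of Rewritable Cells with a Hidden Analytic Response, to Within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory cell is programmed by applying a stimulus, reading the result and trying again. We study cells whose response to the stimulus is an unknown random curve, disturbed by additive write noise of scale $2^{-L}$. The curve is assumed to be uniformly analytic, to have slope bounded away from zero at one point, and to have a nondegenerate law. The noise is assumed to have a bounded, decaying density. Under these assumptions we determine the storage capacity to within a constant number of bits, simultaneously for all $L\ge1$ and all average write costs $\kappa\ge1$. The converse covers every controller, including those that adapt across cells. If the curve has infinitely many unknown parameters and $\kappa$ is an integer between $3$ and $\log_2L$, the capacity is $(1-2^{2-\kappa})L+O(1)$. Storing $L$ bits in such a cell takes $\log_2L+O(1)$ writes. The known lower bound, which estimates the state first and codes afterwards, needs at least order $L^{1/3}$ writes to reach that rate.

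## I. Introduction

Analog memories such as Phase Change Memory and Resistive RAM are programmed by a write-and-verify loop. The loop compensates for noise in each write, and also for the fact that no two cells respond alike to the same stimulus. Every write costs time and wear, so one would like to know how many bits a given number of writes can store.

For cells with a known response, this question has been studied with analog outputs [2], [3] and with discrete outputs [4], [5]. Two-stage rewriting appears in [6]. Venkataramanan, Tatikonda, Lastras-Montaño and Franceschini [1] modeled variability by giving each cell a hidden state that persists across writes. Their general lower bound spends some writes on estimating the state and then applies Gelfand-Pinsker and superposition coding. They asked for an upper bound valid for all adaptive strategies, and for an analysis of schemes that estimate and code at the same time. We answer both questions, up to an additive constant, for the following channels.

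The hidden state of a cell is its *response*, a random function $g:[-1,1]\to\mathbb R$. Responses are i.i.d. across cells and do not change. A write with stimulus $X\in[-1,1]$ replaces the content of the cell by
$$Y=g(X)+W,\qquad W=\sigma Z, \tag{1}$$
where $Z$ is drawn independently at each write. We take $0<\sigma\le1/2$ and put $L=\log(1/\sigma)$.

Let $m\in\{1,2,\dots,\infty\}$ stand for the number of hidden parameters, and let $g[x_1,\dots,x_j]$ denote a divided difference. We assume that the following hold for some constant $B\ge1$.

- **(A1) Smoothness.** Every possible response satisfies $|g^{(j)}(x)|\le j!\,B^j$ for all $j\ge1$ and all $x$, and $|g'(0)|\ge1/B$.
- **(A2) At least $m$ parameters.** For each integer $j\le m$ and distinct $x_1,\dots,x_j$, the vector $(g[x_1],g[x_1,x_2],\dots,g[x_1,\dots,x_j])$ has a density bounded at $u\in\mathbb R^j$ by $2^{Bj^2}/(1+u_1^2)$.
- **(A3) At most $m$ parameters.** If $m<\infty$, there are stimuli $x_1^*,\dots,x_m^*$ such that any two possible responses satisfy $\sup|g-\tilde g|\le B\max_i|g(x_i^*)-\tilde g(x_i^*)|$.
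- **(A4) Noise.** $Z$ has a density bounded by $B(1+|z|)^{-4}$. Gaussian and uniform noise both qualify.

Two examples show the range of these assumptions.

1. *Hidden offset.* If $g(x)=x+S$ with $S$ Gaussian or uniform, then $m=1$. These are the additive channels of [1] with a peak-limited stimulus.
2. *Hidden curve.* Let $g(x)=\sum_{0\le i<m}S_ix^i$ with $2\le m\le\infty$. The coefficients are independent, $S_1$ is uniform on $[1,2]$, and every other $S_i$ is uniform on $[-4^{-i},4^{-i}]$. To check (A2), fix the $S_i$ with $i\ge j$. The divided differences are then an affine function of $(S_0,\dots,S_{j-1})$ with a unit triangular matrix.

A code for $n$ cells consists of a controller and a decoder. At each step the controller either picks a cell and a stimulus, or halts. Its choice may depend on the message, on private randomness and on all earlier outputs of all cells. Cell $i$ receives $\tau_i\ge1$ writes, and the cost constraint is $\frac1n\sum_i\mathbb E\tau_i\le\kappa$. The decoder sees only the final contents. The capacity $C(\kappa)$ is the supremum of the rates at which the average error probability can be made to vanish as $n\to\infty$. This definition includes all the schemes of [1].

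The paper makes two contributions.

1. Theorem 1 gives $C(\kappa)$ under (A1)–(A4), with an error bounded independently of $\kappa$ and $\sigma$. The code is constructed in Section III and the converse is proved in Section IV.
2. Theorem 2 shows that, for $m=\infty$, the two-phase bound of [1] needs exponentially more writes than necessary to store $L$ bits per cell.

The code combines periodic targets, as in modulo precoding [10], with the superposition regions of [1], [3] and the inverse interpolation method of Kung and Traub [7]. That method finds a root with convergence order $2^{k-2}$ from $k-1$ evaluations. Optimality results for noiseless root finding are given in [8] and, in the average case, in [9]. They do not bound a capacity, because a code need not aim at any prescribed value and may exploit lucky writes anywhere in the array.

*Notation:* Logarithms are to base 2, $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. The density of $W$ is $f_W$. The letter $c$ denotes positive constants that depend only on $B$ and $m$ and may change from line to line.

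## II. Capacity of Cells with a Hidden Response

We begin with an informal account of what three writes can do. The first write lands at an unpredictable point. Let the message select a coset of a lattice with spacing about $\sqrt\sigma$, so that some point of the coset lies near the first output. The second write changes the stimulus by about $\sqrt\sigma$, which reveals the local slope to relative accuracy about $\sqrt\sigma$. The third write then reaches the coset to within $O(\sigma)$. This stores $L/2-O(1)$ bits, although almost nothing has been learned about $g$ as a whole.

For the general statement, define
$$r_1=0,\qquad r_k=1-2^{2-k}\quad(2\le k\le m),\qquad r_k=1\quad(k>m).$$
Let $d_m$ be the least concave function on $[1,\infty)$ with $d_m(k)\ge r_k$ for all integers $k\ge1$. For $m\le4$ it is $\min\{(\kappa-1)/m,1\}$. For $m\ge4$ it equals $(\kappa-1)/4$ on $[1,4]$ and interpolates the points $(k,r_k)$ linearly for $k\ge4$.

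**Theorem 1.** *Assume (A1)–(A4), and let $\nu=\min\{m,\log L\}$. There is a constant $c$, depending only on $B$ and $m$, such that for all $\kappa\ge1$ and all $\sigma\le1/2$,*
$$\Big|\,C(\kappa)-d_m(\kappa)L-\log\big(1+(\kappa-\nu)^+\big)\Big|\le c. \tag{2}$$

**Corollary 1.** *Under (A1)–(A4) with $m=\infty$,*
$$\inf\{\kappa:C(\kappa)\ge L\}=\log L+O(1).$$

*Proof.* Substitute the bounds $1-2^{3-\kappa}\le d_\infty(\kappa)\le1-2^{-\kappa}$ into (2). ∎

*Remarks:*

1. For $m=\infty$, each write after the third halves the term $(1-d_\infty(\kappa))L$ lost to the hidden state. After about $\log L$ writes, the familiar logarithmic growth in the cost takes over.
2. Our controller treats each cell separately. For these channels, adapting across cells is therefore worth only a bounded number of bits.
3. For $m=\infty$ and integer $3\le\kappa\le\log L$, the code writes each cell exactly $\kappa$ times, and its analysis uses only the second moment of the noise. In this range (2) therefore also holds under a maximum cost constraint. It also holds if every read adds independent noise of second moment at most $\sigma^2$. The upper bound is unaffected, since the controller and decoder could add such noise themselves.
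4. We have not optimized $c$. The theorem is informative when $L$ or $\kappa$ is large.

We next compare (2) with the bound of [1, Theorem 1]. There, $l$ writes that do not depend on the message produce an estimate $\hat S$ of the state. We allow their stimuli to be any functions of the cell's earlier outputs. An auxiliary variable $U$ is drawn given $\hat S$, the next stimulus $X$ is a function of $(U,\hat S)$, and $Y$ is its output. At cost $\kappa\ge l+1$, the rate is
$$I(U;Y)-I(U;\hat S)+\log\lfloor\kappa-l\rfloor. \tag{3}$$
Let $R_{\rm sep}(\kappa)$ be the concave envelope in $\kappa$ of the supremum of (3).

**Theorem 2.** *Assume (A1)–(A4) with $m=\infty$. For every integer $\kappa\ge3$,*
$$\limsup_{\sigma\to0}\frac{R_{\rm sep}(\kappa)}{L}\le1-\frac1{\kappa-1}.$$
*Moreover, for all $\kappa\ge1$ and $\sigma\le1/2$, $R_{\rm sep}(\kappa)\ge L$ implies $\kappa\ge L^{1/3}/c$.*

*Proof.* See the Appendix.

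| Writes $\kappa$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Limit of $C(\kappa)/L$ for $m=\infty$ | 1/2 | 3/4 | 7/8 | 15/16 | 31/32 |
| Bound of Theorem 2 | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |

## III. Code Construction

### A. From Precision to Rate

Given a spacing $\delta\le1$, let $\|y\|$ be the distance from $y$ to $\delta\mathbb Z$.

**Lemma 1.** *Let $U$ be uniform on $[0,\delta)$. Suppose that a single-cell strategy, given $U$, makes $k-1$ writes and then selects a stimulus $X$ with*
$$\mathbb E\log\big(1+\|g(X)-U\|/\sigma\big)\le c. \tag{4}$$
*Then $C(k-1+M)\ge\log(\delta/\sigma)+\log M-c$ for every integer $M\ge1$.*

*Proof. Target regions:* Cut the real line into intervals of length $\omega$ and label them cyclically with $0,\dots,M-1$. Let $T_q$ be the union of the intervals labeled $q$. Translation is continuous in $L^1$, so $P(a+W\in T_q)\to1/M$ as $\omega\to0$, uniformly in $a$. Given $\epsilon\in(0,1)$, choose $\omega$ so that these probabilities are at least $1/((1+\epsilon)M)$.

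*Encoding:* Let $Q$ be a uniform label independent of $U$. After selecting $X$, apply it until the output $Y$ falls in $T_Q$. For every $(U,Q)$, the expected cost is at most $k-1+(1+\epsilon)M$.

*Analysis:* The cells now form a memoryless channel from $(U,Q)$ to $Y$. Since $Y$ determines $Q$, the channel coding theorem gives the rate
$$I(U,Q;Y)=\log M+\log\delta-h(U|Y).$$
Averaged over $Q$, the variable $Y-g(X)$ has density at most $2f_W$, so its mean absolute value is at most $c\sigma$. Compare the law of $U-Y$, reduced modulo $\delta$ to $[-\delta/2,\delta/2)$, with the Cauchy density of scale $\sigma$. By (4),
$$h(U|Y)\le\log(\pi\sigma)+2\,\mathbb E\log\big(1+\|Y-U\|/\sigma\big)\le\log\sigma+c.$$
The excess cost is removed by writing a small fraction of the cells only once and letting $\epsilon\to0$. ∎

Using $Q$ alone, the same argument gives $C(M)\ge\log M$.

### B. Simultaneous Estimation and Coding

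We first bound the local inverse of $g$. By (A1), $g$ extends holomorphically to $|z|<1/B$. With $\rho=1/(4B^3)$,
$$|g(z)-g(0)-g'(0)z|\le2B^2|z|^2\le\frac{|z|}{2B}\qquad(|z|\le\rho). \tag{5}$$
Put $A=16B^4$. By Rouché's theorem, each $y$ with $|y-g(0)|<2/A$ has exactly one preimage $\psi(y)$ in $|z|<\rho$. The function $\psi$ is holomorphic and is real for real $y$. Cauchy's estimate gives
$$|\psi^{(j)}(y)|\le j!\,A^j\quad\text{on }D=[g(0)-1/A,\ g(0)+1/A]. \tag{6}$$

**Lemma 2.** *There is a constant $L_0$ such that, if $L\ge L_0$, then for all integers $3\le k\le\log L$ and $M\ge1$,*
$$C(k-1+M)\ge(1-2^{2-k})L+\log M-c.$$

*Proof.* Let $K=4B(20AB^2)^2$ and $\alpha=\sigma^{2^{2-k}}$. Since $k\le\log L$, we have $\alpha\le1/16$. Define
$$\delta=\delta_1=\alpha/K,\qquad\delta_j=\alpha^{2^{j-2}}/K\quad(2\le j\le k).$$
Then $\delta_{k-1}=\sqrt\sigma/K$ and $\delta_k=\sigma/K$. For $j\ge3$,
$$\delta_j\le\delta_{j-1}/16,\qquad\prod_{i<j}\delta_i=K^{2-j}\delta_j. \tag{7}$$

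*Encoding:* Write $X_j,W_j,Y_j$ for the stimulus, noise and output of the $j$th write.

- Apply $X_1=0$. Let the target $t$ be the point of $U+\delta\mathbb Z$ in $[Y_1+\delta,Y_1+2\delta)$.
- Apply $X_2=16B\delta$.
- For $3\le j\le k$, let $P_j$ be the polynomial of degree at most $j-2$ with $P_j(Y_i)=X_i$ for all $i<j$. Select $X_j=P_j(t_j)$, where $t_j=t+\delta_j$ for $j<k$ and $t_k=t$. If this value is undefined or lies outside $[-1,1]$, use $0$.

The intermediate writes miss $t$ on purpose. This keeps the interpolation nodes apart and prevents amplification of the noise.

*Analysis:* Let $G$ be the event that $|W_j|\le\sigma^{3/4}$ for all $j<k$. Chebyshev's inequality gives $P(G^c)\le ck\sqrt\sigma$. By choosing $L_0$ large, we can make $\sigma^{3/4}$ any desired small multiple of $\delta_{k-1}$.

Put $u_i=Y_i-t$. We show by induction that, on $G$, all the stimuli lie in $(-\rho,\rho)$ and
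$$\delta\le|u_1|\le2\delta,\qquad5\delta\le|u_2|\le19B^2\delta,\qquad\tfrac12\delta_i\le|u_i|\le\tfrac32\delta_i\quad(3\le i<k). \tag{8}$$
The first bound holds by the choice of $t$. The second follows from $8\delta\le|g(X_2)-g(0)|\le16B^2\delta$, which is a consequence of (5) and (A1).

Let $3\le j\le k$, and assume the claims for all $i<j$. List the nodes in the order $Y_2,Y_1,Y_3,\dots,Y_{j-1}$, followed by $t_j$. By (7) and (8), the distance to $t$ at least halves at each step of this list. Consider the Lagrange coefficient
$$\ell_i=\prod_{i'<j,\ i'\ne i}\frac{t_j-Y_{i'}}{Y_i-Y_{i'}}.$$
A node $s$ places before $Y_i$ contributes a factor of modulus at most $(1+2^{-s})/(1-2^{-s})$. A node $s$ places after it contributes at most $3\cdot2^{-s}$. Hence $|\ell_i|\le c\,2^{i-j}$.

The points $t_j$, $Y_i$ and $g(X_i)$, for $i<j$, are within $22B^2\delta\le1/A$ of $g(0)$, so they lie in $D$. Thus $X_i=\psi(g(X_i))$ and $|X_i-\psi(Y_i)|\le A|W_i|$. The interpolation error formula and (6) give
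$$|P_j(t_j)-\psi(t_j)|\le A^{j-1}\prod_{i<j}|t_j-Y_i|+A\sum_{i<j}|\ell_i||W_i|.$$
Since $|t_j-Y_i|\le20B^2\delta_i$, the first term is at most
$$(20AB^2)^{j-1}K^{2-j}\delta_j\le\delta_j/(4B).$$
Also $|\psi(t_j)|\le3A\delta$, so $|P_j(t_j)|\le4A\delta<\rho$ for large $L_0$. Using $|g'|\le B$, we obtain
$$|g(X_j)-t_j|\le\delta_j/4+c\sum_{i<j}2^{i-j}|W_i|. \tag{9}$$
For $j<k$, this gives $|Y_j-t_j|\le\delta_j/4+c\sigma^{3/4}\le\delta_j/2$ and completes the induction.

For $j=k$, (9) gives $\mathbb E[\,|g(X_k)-t|;G\,]\le c\sigma$. The event $G^c$ contributes at most $ck\sqrt\sigma\,(L+1)\le c$ to the expectation in (4). So Lemma 1 applies with $X=X_k$, and $\log(\delta/\sigma)=(1-2^{2-k})L-\log K$. ∎

### C. Proof of the Lower Bound in Theorem 1

If $m<\infty$, we need one more scheme. Apply $x_1^*,\dots,x_m^*$. From a countable dense set of possible responses, choose $\hat g$ for which $\max_i|\hat g(x_i^*)-Y_i|$ is within $\sigma$ of its infimum. By (A3),
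$$\sup|\hat g-g|\le B\big(2\max_i|W_i|+\sigma\big).$$
By (5), the range of $\hat g$ contains an interval of length $2/A$. With $\delta=1/A$, we can therefore choose $X$ such that $\hat g(X)\in U+\delta\mathbb Z$. Lemma 1 gives
$$C(m+M)\ge L+\log M-c. \tag{10}$$

Enlarge $L_0$ so that $\log L_0\ge4$, and also $\log L_0\ge m$ if $m$ is finite. If $L<L_0$, the bound $C(\kappa)\ge\log\lfloor\kappa\rfloor$ suffices. Otherwise put $k_0=m+1$ for finite $m$, and $k_0=\lfloor\log L\rfloor$ for $m=\infty$. Then $k_0\le\nu+1$ and $r_{k_0}L\ge L-8$.

Lemma 2 and (10), with $M=1$, give $C(k)\ge r_kL-c$ for all integers $k\le k_0$. Sharing the cost between cells gives $C(\kappa)\ge d_m(\kappa)L-c$ on $[1,k_0]$. On that interval the logarithmic term in (2) is at most $1$.

For $\kappa>k_0$, use $k=k_0$ and
$$M=\lfloor\kappa-k_0+1\rfloor\ge\big(1+(\kappa-\nu)^+\big)/3.$$
The rate is at least $L+\log M-c$, as required. ∎

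## IV. Upper Bound on the Rewrite Capacity

### A. A Bound for General Channels

We may assume that the $j$th stimulus applied to any cell lies in a finite set $\mathcal X_j$, and that these sets are pairwise disjoint. To see this, stop a given controller after a large number of steps and write once on each untouched cell. This does not raise the cost, and it changes the error probability arbitrarily little. Then round the stimuli to fine disjoint grids. Since $|g'|\le B$ and translation is continuous in $L^1$, the law of the outputs changes arbitrarily little in total variation. The error probability and the cost therefore also change arbitrarily little. Our estimates will not depend on the grids.

The next result holds for any channel density $p(y|x,s)$ with i.i.d. hidden states. Let $\phi_k(y)$ be the largest density at $y$ of a cell's $k$th output, over all deterministic single-cell strategies. The strategy may depend on $y$. Put $\Gamma_k=\int\phi_k(y)\,dy$.

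**Proposition 1.** *Let $\Theta$ be the message together with the controller's randomness, and let $\mathbf Y$ be the final contents. Any controller with stimuli in the finite sets $\mathcal X_j$ and cost at most $\kappa$ satisfies, for every $\lambda\ge0$,*
$$\frac1nI(\Theta;\mathbf Y)\le\lambda\kappa+\log\sum_{k\ge1}2^{-\lambda k}\Gamma_k.$$

The quantity $\log\Gamma_k$ is a maximal leakage [11], and its analogue without state underlies the upper bound in [2]. The induction below resembles the product argument for decision trees in [12].

*Proof.* The states are independent. By Bayes' rule, the density of the next output of a cell, given the whole past, therefore depends only on that cell's history $H$ and its stimulus $x$. Call it $p(z|H,x)$.

Fix $\Theta$, write counts $k_1,\dots,k_n$ and values $y_1,\dots,y_n$. For a history $H$ of cell $i$ containing $j<k_i$ writes, define
$$v_i(H)=\begin{cases}\displaystyle\max_{x\in\mathcal X_{j+1}}p(y_i|H,x),&j=k_i-1,\\[2mm]\displaystyle\max_{x\in\mathcal X_{j+1}}\int p(z|H,x)\,v_i(H,x,z)\,dz,&j<k_i-1.\end{cases}$$
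Put $v_i(H)=1$ when $j=k_i$, and call such a cell finished. Then $v_i(\emptyset)=\phi_{k_i}(y_i)$.

Given histories $H_1,\dots,H_n$, consider the conditional joint density of ending with the prescribed counts and with value $y_i$ in each unfinished cell. We claim that it is at most $\prod_iv_i(H_i)$, and use induction on the number of writes remaining.

If none remain, the quantity is at most $1$. If some remain and the controller halts or picks a finished cell, it is $0$. If the controller picks an unfinished cell $i$, only $H_i$ changes. The claim then follows from the induction hypothesis and the definition of $v_i$.

Thus the joint density of $(\boldsymbol\tau,\mathbf Y)$ given $\Theta$ is at most $\prod_i\phi_{k_i}(y_i)$. Let $N=\sum_k2^{-\lambda k}\Gamma_k$, which we may assume finite. The relative entropy of this density with respect to the probability density $\prod_i\big(2^{-\lambda k_i}\phi_{k_i}(y_i)/N\big)$, averaged over $\Theta$, is at most $n\lambda\kappa+n\log N$. This average bounds $I(\Theta;\boldsymbol\tau,\mathbf Y)$ from above. ∎

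### B. The Probability of Hitting a Prescribed Value

Fix distinct $x_1,\dots,x_j$ with $j\le m$, and put $\pi_i=\prod_{i'<i}|x_i-x_{i'}|$, with $\pi_1=1$. For $i\ge2$, Newton's interpolation formula and (A1) confine $g(x_i)$ to an interval $J_i$ of length $2B^{i-1}\pi_i$. This interval is determined by $x_1,\dots,x_i$ and the earlier values of $g$.

The map from values to divided differences is triangular, with diagonal entries $\pm1/\pi_i$. By (A2), the density of $(g(x_1),\dots,g(x_j))$ is therefore at most
$$\frac{2^{Bj^2}}{1+v_1^2}\prod_{i=2}^j\frac{\mathbf 1\{v_i\in J_i\}}{\pi_i}. \tag{11}$$

**Lemma 3.** *For every deterministic single-cell strategy with stimuli in the sets $\mathcal X_j$, every $k\ge1$ and every $y$,*
$$P\big(|g(X_k)-y|\le\sigma\big)\le\frac{c\,\sigma^{1-d_m(k)}}{1+y^2}.$$

*Proof.* Condition on all the noise variables and put $V_j=g(X_j)$. Each $X_j$ is now a function of $V_1,\dots,V_{j-1}$. Splitting according to the finitely many stimulus sequences shows that (11) also bounds the density of $(V_1,\dots,V_j)$. Here $\pi_i$ and $J_i$ depend on $v_1,\dots,v_{i-1}$.

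The event in the lemma is contained in $\Omega=\{|V_1-y|\le2B+1\}$. On $\Omega$ we have $1/(1+V_1^2)\le c/(1+y^2)$. The cases $k=1$ and $k>m$ follow at once from (11) with $j=1$. Assume from now on that $2\le k\le m$.

*Step 1: Large luck is rare.* Define the luck of write $j$ by
$$\xi_j=\log^+\big(\pi_j/|V_j-y|\big).$$
For $t\ge0$, the event $\xi_j>t$ confines $V_j$ to an interval of length $2^{1-t}\pi_j$.

Let $\mathcal I\subseteq\{1,\dots,k\}$, let $j=\max(\mathcal I\cup\{1\})$, and let $t_i\ge0$. Integrating (11) in the order $v_j,\dots,v_1$ gives
$$P(\Omega,\ \xi_i>t_i\text{ for }i\in\mathcal I)\le\frac{c\,2^{bj^2}}{1+y^2}\prod_{i\in\mathcal I}2^{-t_i},$$
where $b$ depends only on $B$. Set $\zeta_i=(\xi_i-bi^2)^+$. The shift at the largest index in $\mathcal I$ cancels the factor $2^{bj^2}$. Hence, for every $\mathcal I$, including the empty set,
$$P(\Omega,\ \zeta_i>t_i\text{ for }i\in\mathcal I)\le\frac{c}{1+y^2}\prod_{i\in\mathcal I}2^{-t_i}. \tag{12}$$

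For $0\le s<1$ we have
$$2^{s\zeta}=1+s\ln2\int_0^\infty2^{st}\,\mathbf 1\{\zeta>t\}\,dt.$$
Expanding a product of these identities and applying (12) to each term gives
$$\mathbb E\Big[\prod_{i=1}^k2^{s_i\zeta_i};\ \Omega\Big]\le\frac c{1+y^2}\prod_{i=1}^k\frac1{1-s_i}\qquad(0\le s_i<1). \tag{13}$$
If $s_1=0$, the same expansion lets us add the condition $\zeta_1>t$ on the left and the factor $2^{-t}$ on the right. This version holds for negative $t$ as well.

*Step 2: Precision requires luck.* Put $e_j=|V_j-y|$ and $a_j=\log^+(1/e_j)$. We claim that
$$a_j\le\xi_j+\sum_{i<j}a_i+(j-1)\log(2B). \tag{14}$$
If $e_j\ge e_i/2$ for some $i<j$, then $a_j\le a_i+1$ and (14) holds. Otherwise, for all $i<j$,
$$|X_j-X_i|\ge|V_j-V_i|/B\ge2^{-a_i}/(2B).$$
Then (14) follows from $\log(1/e_j)\le\xi_j+\log(1/\pi_j)$.

Thus $a_j\le\zeta_j+cj^2+\sum_{i<j}a_i$. Solving this recursion and using $\sum_jj^22^{-j}<\infty$, we obtain
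$$2^{2-k}a_k\le\zeta_1+\Xi+c,\qquad\Xi=\sum_{j=2}^k\theta_j\zeta_j, \tag{15}$$
where $\theta_j=2^{1-j}$ for $j<k$ and $\theta_k=2^{2-k}$. The weights $\theta_2,\dots,\theta_k$ sum to $1$. The event in the lemma means $a_k\ge L$. It therefore implies $\zeta_1+\Xi\ge T$, where $T=2^{2-k}L-c$.

*Step 3: The tail bound.* If $k=2$, apply (13) with $s_1=s_2=3/4$ and Markov's inequality. The probability is at most $c\sigma^{3/4}/(1+y^2)$, which suffices because $d_m(2)\ge1/4$.

If $k\ge3$, each weight in $\Xi$ is at most $1/2$. Take $s_1=0$ and $s_j=3\theta_j/2$ for $j\ge2$. Since $1/(1-s)\le e^{2s}$ on $[0,3/4]$, the product in (13) is at most $e^3$. Splitting according to the integer part of $\Xi$ gives
$$\begin{aligned}P(\Omega,\ \zeta_1+\Xi\ge T)&\le\sum_{i\ge0}P(\Omega,\ \Xi\ge i,\ \zeta_1>T-i-1)\\&\le\frac c{1+y^2}\sum_{i\ge0}2^{-3i/2}\,2^{i+1-T}\le\frac{c\,\sigma^{2^{2-k}}}{1+y^2}.\end{aligned}$$
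Finally, $2^{2-k}=1-r_k\ge1-d_m(k)$. ∎

### C. Proof of the Upper Bound in Theorem 1

The density of the $k$th output at $y$ is $\mathbb Ef_W(y-g(X_k))$. Cover the line with intervals of radius $\sigma$ centered at the points $y+i\sigma$. By (A4) and Lemma 3,
$$\phi_k(y)\le c\,\sigma^{-d_m(k)}\sum_{i\in\mathbb Z}\frac{(1+|i|)^{-4}}{1+(y+i\sigma)^2}.$$
Hence $\Gamma_k\le c\,2^{d_m(k)L}$. Proposition 1 and Fano's inequality give, for every $\lambda\ge0$,
$$C(\kappa)\le\log\Lambda+c,\qquad\Lambda=\sum_{k\ge1}2^{d_m(k)L+\lambda(\kappa-k)}. \tag{16}$$
It remains to choose $\lambda$.

*Case 1: $m<\infty$ or $\kappa\le4$.* Let $\lambda_0\ge0$ be the slope of a supporting line to $Ld_m$ at $\kappa$, and take $\lambda=\lambda_0+1/\kappa$. Then
$$\Lambda\le2^{d_m(\kappa)L}\sum_{k\ge1}2^{1-k/\kappa}\le c\,\kappa\,2^{d_m(\kappa)L}.$$
This suffices, because in this case $\kappa\le c(1+(\kappa-\nu)^+)$.

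*Case 2: $m=\infty$ and $4<\kappa\le\log L$.* Put $p=\lfloor\kappa\rfloor$. Let $\lambda=2^{1-p}L\ge2$, the slope of $Ld_\infty$ on $[p,p+1]$. The slope is at least $2\lambda$ to the left of this interval and at most $\lambda/2$ to its right.

The exponent in (16) therefore equals $d_\infty(\kappa)L$ at $k=p$ and $k=p+1$. It falls by at least $1$ with each further step in either direction. Thus $\Lambda\le4\cdot2^{d_\infty(\kappa)L}$.

*Case 3: $m=\infty$ and $\kappa>\max\{4,\log L\}$.* Here $\nu=\log L$. Take $\lambda=1/(1+\kappa-\nu)$. Since $d_\infty(k)\le1-2^{1-k}$ for all integers $k\ge1$,
$$\Lambda\le2^{L+1}\sum_{k\ge1}2^{\lambda(\nu-k)-2^{\nu+1-k}}\le c\,2^L(1+\kappa-\nu).$$
Indeed, the terms with $k<\nu$ have a bounded sum, and the others are dominated by a geometric series of ratio $2^{-\lambda}$. As $L\le d_\infty(\kappa)L+8$, the proof is complete. ∎

## V. Conclusion

Under (A1)–(A4), the rewrite capacity is now known to within a constant at every write cost and noise level. If the response has at most four hidden parameters, estimating it first and sharing the cost between cells is within a constant of optimal. With infinitely many parameters, the controller does much better by letting the message decide where it learns the response. Inequality (15) explains the remaining loss: even after $k$ writes, the cheapest way to come within $2^{-L}$ of a prescribed value requires about $2^{2-k}L$ bits of luck on the first write.

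The exact additive constant remains open. So does the capacity when the hidden response depends on the previous content of the cell, or when a write disturbs neighboring cells.

## Appendix

*Proof of Theorem 2.* Let $H=(Y_1,\dots,Y_l)$ be the outputs of the estimation phase. Since $\hat S$ is a function of $H$ and $U$ is generated from $\hat S$,
$$I(U;Y)-I(U;\hat S)=I(U;Y)-I(U;H)\le I(X;Y|H).$$
For $l=0$ this is at most $c$, by (A2) with $j=1$. For $l\ge1$ we show that
$$I(X;Y|H)\le\min\big\{L+c,\ (1-1/l)L+\log L+cl^2\big\}. \tag{17}$$

For the first bound, note that $X$ and $g$ are independent given $H$, so $I(X;Y|H)\le I(X;Y|H,g)$. The range of $g$ has length at most $2B$. By (A4), $\int\sup_xf_W(y-g(x))\,dy\le c/\sigma$, and the bound follows.

For the second bound, write $\mathbf y=(y_1,\dots,y_l)$ and let $x_i$ be the stimuli that these outputs determine. The joint density of $(H,Y)$ under a final stimulus $x$ is
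$$p_x(\mathbf y,y)=\mathbb E\Big[f_W(y-g(x))\prod_{i\le l}f_W(y_i-g(x_i))\Big].$$
Suppose that $\Phi\ge p_x$ for all $x$. Comparing the conditional law of $Y$ with the normalized function $\Phi(H,\cdot)$ and applying Jensen's inequality gives $I(X;Y|H)\le\log\int\Phi$.

To construct $\Phi$, put $v=g(x)$, $v_i=g(x_i)$, $\Delta=\min_i|v-v_i|$ and $\beta=\sigma^{1/l}$. Split the expectation into two parts.

- *The part with $\Delta\le\beta$.* Replace $f_W(y-v)$ by the supremum of its bound from (A4) over all $v$ within $\beta$ of some $v_i$. The result does not depend on $x$, and its integral is at most $cl\beta/\sigma$.

- *The part with $\Delta>\beta$.* Here $\Delta\le2B$ and $|x-x_i|\ge\Delta/(2B)$. Apply (11) to the distinct $x_i$ followed by $x$. On this event, the law of $(v_1,\dots,v_l,v)$ is dominated by
$$2^{cl^2}\,\mu(dv_1,\dots,dv_l)\,\Delta^{-l}\,\mathbf 1\{\beta<\Delta\le2B\}\,dv.$$
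The probability measure $\mu$ draws $v_1$ from the Cauchy law and each later $v_i$ uniformly from its interval $J_i$. It copies the earlier value when a stimulus is repeated. This bound does not depend on $x$. Integration over $y$ and $v$ contributes at most
$$2l\int_\beta^{2B}u^{-l}\,du\le clL\beta^{1-l}.$$
The remaining measure $\mu\prod_if_W(y_i-v_i)\,dy_i$ has mass $1$, because it generates $v_1,y_1,v_2,y_2,\dots$ sequentially.

Since $\beta/\sigma=\beta^{1-l}=2^{(1-1/l)L}$, this proves (17).

Now consider a mixture of the operating points (3) with mean cost at most $\kappa$. By Jensen's inequality, the superposition terms contribute at most $\log\kappa$.

Fix $l_0$. Use the second bound in (17) for $l\le l_0$ and the first for $l>l_0$. Divide by $L$, let $\sigma\to0$, and then let $l_0\to\infty$. The result is bounded by the concave envelope of $(1,0)$ and the points $(l+1,1-1/l)$, $l\ge1$. At integers $\kappa\ge3$ this envelope equals $1-1/(\kappa-1)$, which proves the first assertion.

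For the second assertion, at least half of the mixture has cost at most $2\kappa$. Apply the second bound in (17) to that part and the first bound to the rest. This gives
$$R_{\rm sep}(\kappa)\le L-\frac L{4\kappa}+\log L+c\kappa^2.$$
If the right side is at least $L$, then $L\le4\kappa\log L+c\kappa^3$, and hence $\kappa\ge L^{1/3}/c$. ∎

## References

[1] R. Venkataramanan, S. Tatikonda, L. A. Lastras-Montaño and M. Franceschini, "Rewritable storage channels with hidden state," *IEEE J. Sel. Areas Commun.*, vol. 32, pp. 815–824, 2014. arXiv:1206.2491.

[2] L. A. Lastras-Montaño, M. Franceschini, T. Mittelholzer and M. Sharma, "On the capacity of memoryless rewritable storage channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] L. A. Lastras-Montaño, T. Mittelholzer and M. Franceschini, "Superposition coding in rewritable channels," *Proc. Information Theory and Applications Workshop*, 2010.

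[4] C. Bunte and A. Lapidoth, "On the storage capacity of rewritable memories," *Proc. IEEE 26th Convention of Electrical and Electronics Engineers in Israel*, 2010.

[5] M. Horovitz, E. Yaakobi, E. En Gad and J. Bruck, "Iterative programming of noisy memory cells," *IEEE Trans. Commun.*, vol. 70, no. 2, 2022. arXiv:1901.03084.

[6] T. Weissman, "Capacity of channels with action-dependent states," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *J. ACM*, vol. 21, pp. 643–651, 1974.

[8] H. Woźniakowski, "Maximal order of multipoint iterations using $n$ evaluations," in *Analytic Computational Complexity*, J. F. Traub, Ed. Academic Press, 1976.

[9] E. Novak, K. Ritter and H. Woźniakowski, "Average-case optimality of a hybrid secant-bisection method," *Math. Comp.*, vol. 64, pp. 1517–1539, 1995.

[10] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

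[11] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] R. Shaltiel, "Towards proving strong direct product theorems," *Computational Complexity*, vol. 12, 2003.
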